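# Eventual Decentralized Fault Diagnosis is $\Sigma^1_2$-Complete for Every Non-Priority Fusion Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the degree of undecidability of decentralized fault diagnosis for finite-state discrete-event systems. Local diagnosers, which are arbitrary functions of their observations, send symbols from a finite alphabet to a fixed memoryless fusion rule. They must never cause a false alarm, and must keep the alarm on from some time after each fault. Yin showed that their existence is undecidable for the XOR rule. We consider every rule that is not a priority rule (a decision list), such as XOR or three-agent majority. For each one, the problem is $\Sigma^0_2$-complete if the delay is uniformly bounded, $\Sigma^1_1$-complete if the bound may depend on the string leading to the fault, and $\Sigma^1_2$-complete if it may depend on the whole run. For every fixed priority rule, all three problems are decidable in polynomial time. The hard plants contain unobservable self-loops, which can be avoided for two-agent XOR.

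## I. Introduction

### A. Background

In decentralized decision-making, several agents watch a finite automaton through different sensors, and a fusion center combines their messages. Observation, control, diagnosis and prognosis are usually treated as versions of one problem. Indeed, the first three are equivalent when the diagnosis delay is part of the input [2].

Usually, however, the delay is only required to exist. One may ask for a single bound, for a bound that depends on the fault occurrence [3], or merely for a finite delay on each run. For a single diagnoser, a pumping argument shows that these requirements coincide. We show that for several diagnosers they can be very far apart.

### B. Existing Results and Open Challenges

Diagnosis with uniformly bounded delay is decidable for the disjunctive, conjunctive, conditional and fixed-level inference-based architectures [4]–[6]. With unbounded messages, diagnosis and observation are undecidable [7], [8].

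Yin [1] proved that one-bit messages and the XOR rule already make observation, control, diagnosis and prognosis undecidable, and asked which rules admit a decision procedure. His reduction from the Thue word problem gives $\Pi^0_1$-hardness, the level of the non-halting problem. The closest general result is due to Cuvelier and Morvan [9]. They showed that the homomorphism problem from automatic structures to a fixed finite structure is decidable if the target has finite duality, and $\Pi^0_1$-complete otherwise.

Much higher degrees occur elsewhere in automata theory, for Hamiltonian paths in automatic graphs [10] and for universality of two-tape Büchi automata [11]. To our knowledge, no lower bound above the halting problem was known for decentralized diagnosis. This leaves the following question.

> *For a given fusion rule, exactly how hard is it to decide whether local diagnosers exist, and does the answer depend on how the delay is quantified?*

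### C. Main Result

We answer this question for every fixed rule with a finite alphabet and a binary output.

| Delay bound | Priority rule | Any other rule |
|---|---|---|
| uniform, as in [1] | polynomial time | $\Sigma^0_2$-complete |
| depends on the fault occurrence | polynomial time | $\Sigma^1_1$-complete |
| depends on the run | polynomial time | $\Sigma^1_2$-complete |

By the first row, XOR diagnosis is strictly harder than the other three problems of [1]. The remaining rows limit the customary method of characterizing solvability by a diagnosability condition. For non-priority rules, no condition that quantifies only over finite strings and integers can serve this purpose, even if we do not ask that it be verifiable.

Our plants build on the identity and rewrite branches of [1]. To handle arbitrary rules we adapt the link relation of Larose, Loten and Tardif [12].

### D. Organization

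Section II states the problem and the theorem. Section III introduces the cut problems from which we reduce. Sections IV and V give the reduction and its proof. Section VI treats priority rules, and Section VII concludes.

## II. Decentralized Diagnosis Problem

Fix $n\ge2$, a finite alphabet $\Delta$ and a fusion rule $F:\Delta^n\to\{0,1\}$. An instance consists of a deterministic finite automaton $G$ with prefix-closed language $\mathcal L(G)\subseteq\Sigma^*$, observable sets $\Sigma_{o,1},\dots,\Sigma_{o,n}$ with natural projections $P_i$, and an unobservable fault event $\sigma_F$.

A string is *faulty* if it has the form $s'\sigma_Ft$ with no $\sigma_F$ in $s'$. Its *onset* is $s'\sigma_F$ and its *age* is $|t|$. Local diagnosers are arbitrary maps $S_i:\Sigma_{o,i}^*\to\Delta$. The fused decision is
$$S(s)=F\big(S_1(P_1(s)),\dots,S_n(P_n(s))\big).$$
A faulty $s\in\mathcal L(G)$ is *missed* if $S(s)=0$. A set of faulty strings is

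- $\mathsf U$-*small* if its members have bounded age;
- $\mathsf N$-*small* if, for each onset, the members with that onset have bounded age;
- $\mathsf E$-*small* if it is *chain-free*, that is, it contains no infinite chain in the prefix order.

Each property implies the next, and each is preserved by subsets and finite unions.

**Problem 1 (Decentralized Diagnosis, $\mathrm{Diag}_{\mathsf X}(F)$).** Let $\mathsf X\in\{\mathsf U,\mathsf N,\mathsf E\}$. Given an instance, decide whether there are local diagnosers such that $S(s)=0$ for all non-faulty $s\in\mathcal L(G)$ and the set of missed strings is $\mathsf X$-small.

The uniform problem $\mathrm{Diag}_{\mathsf U}$ is the one in [1]. The nonuniform problem $\mathrm{Diag}_{\mathsf N}$ results from exchanging the quantifiers over the delay and the fault occurrence. The eventual problem $\mathrm{Diag}_{\mathsf E}$ asks that, on each infinite faulty run, the alarm be on from some point onward.

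A *box* is a set $\Delta_1\times\dots\times\Delta_n$ with $\emptyset\ne\Delta_i\subseteq\Delta$. A *slice* of the box is obtained by fixing one coordinate $i$ to a value in $\Delta_i$. We call $F$ a **priority rule** if every box has a slice on which $F$ is constant. Removing such slices one at a time expresses $F$ as a decision list [13], with tests of the form "if agent $i$ sends $\delta$, output $b$". AND and OR are priority rules. XOR and three-agent majority are not.

We use the standard hierarchies [14]. A set is *arithmetical* if it is definable from a decidable relation by integer quantifiers. It is $\Pi^0_1$ or $\Sigma^0_2$ if the quantifier pattern is $\forall$ or $\exists\forall$, respectively. It is $\Sigma^1_1$ or $\Sigma^1_2$ if it is definable from an arithmetical condition by quantifiers over functions $\mathbb N\to\mathbb N$ with pattern $\exists$ or $\exists\forall$, respectively. Their complements are $\Pi^1_1$ and $\Pi^1_2$. Completeness refers to computable many-one reductions.

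**Theorem 1.** *Let $F$ be fixed.*

1. *If $F$ is not a priority rule, then $\mathrm{Diag}_{\mathsf U}(F)$ is $\Sigma^0_2$-complete, $\mathrm{Diag}_{\mathsf N}(F)$ is $\Sigma^1_1$-complete, and $\mathrm{Diag}_{\mathsf E}(F)$ is $\Sigma^1_2$-complete. This holds already for plants without deadlocks.*
2. *If $F$ is a priority rule, then all three problems are decidable in polynomial time, and the first two coincide.*

**Remark 1 (Comparison with existing results).** Majority is monotone. Hence monotonicity, which [1] proposes as the reason for decidability, does not suffice with three agents. In part 2, the uniform case follows the methods of [4]–[6], while the eventual case needs a different argument.

## III. Cut Problems

Let $h\in\{1,\infty\}$. A *name of level* $\ell$ is a tuple $\nu=(k_0,\dots,k_\ell)\in\mathbb N^{\ell+1}$, where $\ell$ is an integer with $1\le\ell\le h$. A *network of height* $h$ is a total computable map $\nu\mapsto(p_0(\nu),p_1(\nu))\in\mathbb N^2$, given by a Turing machine. We view each level as a separate multigraph on $\mathbb N$, in which the edge named $\nu$ joins $p_0(\nu)$ and $p_1(\nu)$.

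A *cut* is a family of maps $\chi_\ell:\mathbb N\to\{0,1\}$ with $\chi_\ell(0)=0$ and $\chi_\ell(1)=1$. It *severs* a name $\nu$ of level $\ell$ if $\chi_\ell(p_0(\nu))\ne\chi_\ell(p_1(\nu))$.

**Problem 2 (Cut Problems).** Given a network, decide whether it has a cut of the following kind.

- $\mathrm{Cut}_{\mathsf U}$, with $h=1$: the entry $k_1$ is bounded over all severed names.
- $\mathrm{Cut}_{\mathsf N}$, with $h=1$: for each $k_0$, finitely many names $(k_0,k_1)$ are severed.
- $\mathrm{Cut}_{\mathsf E}$, with $h=\infty$: each infinite sequence has finitely many severed prefixes.

**Lemma 1.** *These problems are $\Sigma^0_2$-hard, $\Sigma^1_1$-hard and $\Sigma^1_2$-hard, respectively.*

*Proof.* We use three standard facts [14]. All trees below are uniformly computable, and $x|m$ denotes the prefix of $x$ of length $m$.

($\mathsf U$) Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete. Let $(k_0,k_1)$ join $0$ and $1$ if a new element is enumerated at step $k_1$, and let it be a loop at $0$ otherwise. Every cut severs exactly the edges of the first kind.

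($\mathsf N$) It is $\Sigma^1_1$-complete whether a tree $T\subseteq\mathbb N^*$ has an infinite branch. Let $T'$ consist of the sequences that dominate, entry by entry, some member of $T$ of the same length. This is a computable tree. If $T'$ has a branch, then so does $T$, by König's lemma applied to the members of $T$ dominated by that branch.

Assign a vertex $[\rho]$ to each $\rho\in\mathbb N^*$. The empty sequence gets $0$, nonempty sequences outside $T'$ get $1$, and the others get distinct numbers greater than $1$. Fix a computable bijection between $\mathbb N$ and $\mathbb N^*$. If $k_0$ codes $\rho$, let $(k_0,k_1)$ join $[\rho]$ and $[\rho k_1]$.

In a cut of the required kind, every $\rho$ with $\chi_1([\rho])=0$ has a child with the same property. This gives a branch of $T'$.

Conversely, let $y$ be a branch of $T$. Put $\chi_1=0$ exactly on the vertices $[\rho]$ such that $\rho$ dominates the prefix of $y$ of the same length. The edge from $[\rho]$ to $[\rho k_1]$ is then severed only if $k_1$ is smaller than the next entry of $y$.

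($\mathsf E$) For trees $T$ over $\{0,1\}\times\mathbb N$, the following property is $\Sigma^1_2$-complete:
$$\exists x\in\{0,1\}^\omega\ \ \forall y\in\mathbb N^\omega:\ (x,y)\text{ is not a branch of }T.\tag{1}$$

At level $\ell$, lay out a simple path from vertex $0$ to vertex $1$, with $2^\ell$ *segments* indexed by $\{0,1\}^\ell$. Fix a computable bijection under which each integer codes either "wait" or a triple in $\{0,1\}\times\mathbb N\times\{0,1\}^*$.

Let $(x_1,y_1,\xi_1),\dots,(x_m,y_m,\xi_m)$ be the triples among $k_1,\dots,k_\ell$, in order. Call $(k_0,\dots,k_\ell)$ *active* if

- $k_\ell$ is a triple;
- $(x_1\cdots x_m,\ y_1\cdots y_m)\in T$;
- $\xi_m$ has length $\ell$ and begins with $x_1\cdots x_m$.

An active name joins the two ends of segment $\xi_m$. All other names are loops at $0$.

Suppose $x$ witnesses (1). Let $\chi_\ell$ change value along the path only across segment $x|\ell$. A sequence with infinitely many severed prefixes would contain infinitely many triples. Their first components would spell $x$, and their second components would spell a $y$ such that $(x,y)$ is a branch. This is impossible.

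Suppose (1) fails, and take any cut. Each level $\ell$ has a segment $\xi^\ell$ whose ends receive different values. By König's lemma, there are $x\in\{0,1\}^\omega$ and levels $\ell_1<\ell_2<\cdots$ such that $\xi^{\ell_m}$ begins with $x|m$. Choose $y$ such that $(x,y)$ is a branch. Let $k_{\ell_m}$ code $(x_m,y_m,\xi^{\ell_m})$, and let all other entries be "wait". Every prefix of level $\ell_m$ is then active and severed. ∎

## IV. Construction of the Decentralized Diagnosis Problem

In this section and the next, $F$ is not a priority rule. Fix a box $D$ such that $F$ takes both values on every slice of $D$. Given a network of height $h$, we construct a plant.

### A. Colors and Linked Maps

The elements of $Z=F^{-1}(0)$ are called *colors*, and $z(i)$ denotes the $i$th coordinate of $z$. A tuple $(z_1,\dots,z_n)\in Z^n$ is *good* if
$$F(z_1(1),\dots,z_n(n))=1.$$
No constant tuple is good.

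Let $V=Z\times Z$, with projections $\pi_0,\pi_1:V\to Z$, and put $\theta_b(v)=(\pi_b(v),\pi_b(v))$. A *parameter* is a pair $(\mathbf v,e)\in V^n\times\{0,1\}^n$ such that $(\pi_b(v_1),\dots,\pi_b(v_n))$ is good for both $b=0$ and $b=1$.

Two maps $\varphi_0,\varphi_1:V\to Z$ are *linked* if
$$(\varphi_{e_1}(v_1),\dots,\varphi_{e_n}(v_n))\text{ is good for every parameter }(\mathbf v,e).$$
This relation is symmetric. Let $\approx$ be its transitive closure. The patching step in the next proof comes from [12].

**Lemma 2.** *No map $\varphi:V\to Z$ satisfies $\varphi\circ\theta_0\approx\varphi\circ\theta_1$.*

*Proof.* Suppose that $\varphi\circ\theta_0=\psi_0,\psi_1,\dots,\psi_r=\varphi\circ\theta_1$, where $r\ge1$ and consecutive maps are linked. Put $g(z)=\varphi(z,z)$. Then $\psi_0(z,z')=g(z)$ and $\psi_r(z,z')=g(z')$. The first link, applied with $e=(0,\dots,0)$ and $v_i=(z_i,z_i)$, shows that $g$ preserves good tuples.

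Erdős and Hajnal [15] proved that finite $n$-uniform hypergraphs can have arbitrarily large girth and chromatic number simultaneously. Take one whose incidence graph has no cycle of length at most $4r+3$, and in which every coloring by $Z$ has a monochromatic edge. Order the vertices of each edge, and say that a coloring *satisfies* the edge if it produces a good tuple.

No coloring satisfies all edges. Let $\mathcal H$ be a minimal unsatisfiable set of edges, and choose $H_0\in\mathcal H$. By minimality, some coloring $c_1$ satisfies $\mathcal H\setminus\{H_0\}$.

Let $d(x)\in\mathbb N\cup\{\infty\}$ be the distance in $\mathcal H$ from vertex $x$ to the vertex set of $H_0$. Call an edge of $\mathcal H$ *near* if it has a vertex with $d<r$. The near edges and their vertices lie within distance $2r+1$ of $H_0$ in the incidence graph, so they form a tree.

We color this tree outward from one vertex, using colors in $Z\cap D$. Each new edge has exactly one colored vertex, say in position $i$ with color $z$. Choose $y\in D$ with $y(i)=z(i)$ and $F(y)=1$. For each $j\ne i$, give the vertex in position $j$ a color $z_j\in Z\cap D$ with $z_j(j)=y(j)$. These choices are possible by the definition of $D$. Extending arbitrarily gives a coloring $c_0$ that satisfies all near edges.

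Now define
$$c(x)=\psi_{\min(d(x),r)}\big(c_0(x),c_1(x)\big).$$
On $H_0$ this equals $g\circ c_0$, and on edges that are not near it equals $g\circ c_1$. So $c$ satisfies these edges. Every remaining edge is satisfied by both $c_0$ and $c_1$, and the distances of its vertices lie in $\{t,t+1\}$ for some $t<r$. Since $\psi_t$ and $\psi_{t+1}$ are linked, $c$ satisfies it too. Thus $c$ satisfies $\mathcal H$, a contradiction. ∎

### B. Records and Rewriting

Take a deterministic Turing machine that, for each $b\in\{0,1\}$ and each name $\nu=(k_0,\dots,k_\ell)$, leads from the configuration
$$q_{\rm in}\,b\,a^{k_0}\#a^{k_1}\#\cdots\#a^{k_\ell}$$
to the halting configuration $q_{\rm out}a^{p_b(\nu)}$. Configurations are written without outer blanks. Let $\Gamma$ consist of the states, the tape letters, and two new letters $\triangleright$ and $\bot$.

A *record of level* $\ell\ge1$ is a word $u_0\langle u_1\rangle\cdots\langle u_\ell\rangle$ with blocks $u_t\in\Gamma^*$. We use the following particular records:
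$$\begin{aligned}
\mathrm{in}_b(\nu)&=b\,a^{k_0}\#\,\langle\triangleright a^{k_1}\rangle\langle a^{k_2}\rangle\cdots\langle a^{k_\ell}\rangle,\\
\mathrm{out}_\ell(p)&=q_{\rm out}a^p\,\langle\rangle^{\ell-1}\langle\triangleright\rangle,\\
\alpha_{\ell,0}&=\mathrm{out}_\ell(0),\qquad \alpha_{\ell,1}=\bot\langle\triangleright\rangle\langle\rangle^{\ell-1}.
\end{aligned}$$

Records of level at most $h$ are rewritten by six rules. Here $x\in\{0,1\}\{a,\#\}^*$, $y\in(\langle a^*\rangle)^*$, $j,k\ge0$, and $C'$ is the successor of the configuration $C$.
$$\begin{array}{lrcl}
\text{(R1)}&x\langle\rangle^j\langle\triangleright a^{k+1}\rangle y&\to&xa\,\langle\rangle^j\langle\triangleright a^k\rangle y\\
\text{(R2)}&x\langle\rangle^j\langle\triangleright\rangle\langle a^k\rangle y&\to&x\#\,\langle\rangle^{j+1}\langle\triangleright a^k\rangle y\\
\text{(R3)}&x\langle\rangle^j\langle\triangleright\rangle&\to&q_{\rm in}x\,\langle\rangle^j\langle\triangleright\rangle\\
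\text{(R4)}&C\langle\rangle^j\langle\triangleright\rangle&\to&C'\langle\rangle^j\langle\triangleright\rangle\\
\text{(R5)}&\bot\langle\rangle^j\langle\triangleright\rangle\langle\rangle^{k+1}&\to&\bot\langle\rangle^{j+1}\langle\triangleright\rangle\langle\rangle^k\\
\text{(R6)}&\bot\langle\rangle^j\langle\triangleright\rangle&\to&\mathrm{out}_{j+1}(1)
\end{array}$$
The rules apply to whole records and preserve the level. Each record has at most one successor, and $\mathrm{out}_\ell(p)$ has none. By construction,
$$\mathrm{in}_b(\nu)\to^+\mathrm{out}_\ell(p_b(\nu)),\qquad \alpha_{\ell,1}\to^+\mathrm{out}_\ell(1).\tag{2}$$

### C. Event Set and Projections

For each $\gamma\in\Gamma\cup V$, there is an event $\gamma^{(i)}$ seen only by agent $i$. The two brackets are events seen by all agents. The unobservable events are $\sigma_F$, a padding event $\tau$, and finitely many selector events. For a word $w$, let $w^{(i)}$ be its copy for agent $i$, with the brackets unchanged.

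An *alignment* of records $w_0,w_1$ of equal level is a word over the brackets and $\Gamma\times\{0,1\}$, from which $w_b$ is recovered by keeping the brackets and the letters marked $b$. The pairs $w\to w'$ are described by a regular set of alignments: write each unchanged letter $\gamma$ as $(\gamma,0)(\gamma,1)$, and spell out the boundedly many changes. We align the pairs $(\alpha_{\ell,b},\mathrm{out}_\ell(0))$ and $(\mathrm{in}_0(\nu),\mathrm{in}_1(\nu))$ in the same way. In the last case, only the first letter changes.

An alignment, a tuple of *tags* $\mathbf v\in V^n$ and a vector $e\in\{0,1\}^n$ determine a string, called a *probe*, as follows.

1. Write $v_1^{(1)}\cdots v_n^{(n)}$.
2. Append the alignment, replacing each $(\gamma,b)$ by the events $\gamma^{(i)}$ with $e_i=b$, in increasing order of $i$.
3. Insert $\sigma_F$ immediately before the first bracket.

In this probe, agent $i$ observes $(v_iw_{e_i})^{(i)}$.

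### D. Plant Construction

The plant has four kinds of branches, and each branch starts with its own selector event. The last three kinds have a copy for every parameter $(\mathbf v,e)$, and use only levels at most $h$.

**1) Identity Branch.** For each $v\in V$ and each record $w$, this branch generates $vw$ with every non-bracket letter $\gamma$ replaced by $\gamma^{(1)}\cdots\gamma^{(n)}$. No fault occurs.

**2) Rewrite Branches.** These generate the probes of the pairs $w\to w'$, followed by $\tau^*$.

**3) Anchor Branches.** For $b\in\{0,1\}$, these generate the probes of the pairs $(\alpha_{\ell,b},\mathrm{out}_\ell(0))$, followed by $\tau^*$. Here an agent with $e_i=1$ receives the tag $\theta_b(v_i)$ in place of $v_i$.

**4) Edge Branches.** For each name $\nu$, these generate the probe of $(\mathrm{in}_0(\nu),\mathrm{in}_1(\nu))$, followed by one opening bracket and then $\tau^*$.

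The prefix closure of the union of these languages is effectively regular. Let $G$ generate it. Every string of $G$ has a proper extension, so $G$ has no deadlock.

Within one edge branch, write $s_\nu$ for the selector followed by the probe for $\nu$. Two properties are immediate.

- **(P1)** $s_\nu$ is a prefix of $s_{\nu'}$ if and only if $\nu$ is a prefix of $\nu'$.
- **(P2)** The onset of $s_\nu$ and the entry $k_0$ determine each other. At level $1$, the age of $s_\nu$ is $n(k_1+1)+2$.

### E. Intuition of the Construction

The identity branch forces the diagnosers to attach a map $V\to Z$ to every record. A probe followed directly by $\tau^*$ must raise the alarm, since the agents will learn nothing more. The rewrite branches therefore tie the two ends of each edge to the right vertices, while the anchor branches keep vertices $0$ and $1$ apart.

An edge probe may be missed, because one more bracket follows and the agents can recover. So the diagnosers must choose a cut, and each severed edge costs a momentary gap in the alarm.

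All prefixes of probes also belong to the plant, and they must not create an infinite chain of gaps. This is why the marker $\triangleright$ advances one block at a time: the two records of a rewrite step then need different treatment only near the marker.

## V. Detailed Proof of the Lower Bounds

**Theorem 2 (Correctness of Reduction).** *For each $\mathsf X\in\{\mathsf U,\mathsf N,\mathsf E\}$, a network is a positive instance of $\mathrm{Cut}_{\mathsf X}$ if and only if its plant is a positive instance of $\mathrm{Diag}_{\mathsf X}(F)$.*

### (1) Necessity: Diagnosers yield a cut

Take a solution of $\mathrm{Diag}_{\mathsf X}(F)$. For each record $w$, define
$$\varphi_w(v)=\big(S_1((vw)^{(1)}),\dots,S_n((vw)^{(n)})\big).$$
The identity branch is non-faulty, so $\varphi_w$ maps $V$ into $Z$. The decision at a probe of $(w_0,w_1)$ with tags $\mathbf v$ and vector $e$ is $1$ exactly when $(\varphi_{w_{e_i}}(v_i))_{i\le n}$ is good.

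No rewrite or anchor probe is missed, since its extensions by $\tau$ would then form an infinite chain of missed strings. Therefore:

- $\varphi_w$ and $\varphi_{w'}$ are linked whenever $w\to w'$;
- $\varphi_{\alpha_{\ell,b}}$ and $\varphi_{\mathrm{out}_\ell(0)}\circ\theta_b$ are linked.

With (2), this gives $\varphi_{\mathrm{out}_\ell(b)}\approx\varphi_{\mathrm{out}_\ell(0)}\circ\theta_b$ for $b=0,1$. Define
$$\chi_\ell(p)=0\iff\varphi_{\mathrm{out}_\ell(p)}\approx\varphi_{\mathrm{out}_\ell(0)}\circ\theta_0 .$$
Then $\chi_\ell(0)=0$, and $\chi_\ell(1)=1$ by Lemma 2. So $\chi$ is a cut.

If $\nu$ is severed, then (2) shows that $\varphi_{\mathrm{in}_0(\nu)}$ and $\varphi_{\mathrm{in}_1(\nu)}$ are not linked. Hence $s_\nu$ is missed in at least one of the finitely many edge branches.

For $\mathsf X=\mathsf U$, property (P2) now bounds $k_1$ over all severed names. For $\mathsf X=\mathsf N$, it bounds $k_1$ for each $k_0$. For $\mathsf X=\mathsf E$, suppose a sequence has infinitely many severed prefixes. Infinitely many of them are missed in the same branch, and (P1) gives an infinite chain of missed strings, a contradiction.

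### (2) Sufficiency: A cut yields diagnosers

Take a cut $\chi$ of the required kind. We assign a bit $Y(u)$ to every prefix $u$ of a record that ends in a bracket.

- If $u$ ends in a closing bracket, it is itself a record. Put $Y(u)=\chi_\ell(p)$ if $u\to^*\mathrm{out}_\ell(p)$ for some $p$ and some $\ell\le h$. Otherwise put $Y(u)=0$.
- If $u$ ends in an opening bracket, put $Y(u)=1$ exactly when $u$ begins with $\bot$ and contains $\triangleright$.

Since rewriting is deterministic, $Y$ is well defined, and $w\to w'$ implies $Y(w)=Y(w')$. Moreover, $Y(u)=0$ whenever $u$ does not contain $\triangleright$.

Fix $z^*\in Z$. Agent $i$ sends $z^*(i)$ until it sees a bracket. Afterward, its observation up to the latest bracket has the form $(vu)^{(i)}$, and it sends the $i$th coordinate of the color $\pi_{Y(u)}(v)$.

At every non-faulty string, all agents use the same color, so there is no false alarm. Faulty strings without a bracket have age $0$ and form a $\mathsf U$-small set. It remains to examine faulty strings with $m\ge1$ brackets.

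Write $w[m]$ for the prefix of $w$ through its $m$th bracket. Along a rewrite or edge probe of $(w_0,w_1)$, the alarm is on whenever
$$Y(w_0[m])=Y(w_1[m]).\tag{3}$$
Indeed, the agents then use the colors $\pi_b(v_1),\dots,\pi_b(v_n)$ for a common $b$, and this tuple is good.

**Rewrite branches.** Let $w_0\to w_1$, with $\triangleright$ in block $j+1$ of $w_0$. Condition (3) holds before that block closes, because neither $w_0[m]$ nor $w_1[m]$ contains $\triangleright$. It also holds at the last bracket, and hence during the padding. This settles (R3), (R4) and (R6). For the other rules:

- For (R1), both values are $0$ at opening brackets. At the remaining closing brackets, the two prefixes are again related by (R1). So (3) always holds.
- For (R2), the same argument applies except at the closing bracket of block $j+1$. The very next event is an opening bracket.
- For (R5), a prefix has value $1$ exactly when it contains $\triangleright$. So (3) fails only from the closing of block $j+1$ until just before the closing of block $j+2$. This stretch has at most $n+2$ events.

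Thus every string in these branches has at most $n+2$ missed prefixes of positive age, which excludes an infinite chain. If $h=1$, rules (R2) and (R5) never apply, and no string of positive age is missed.

**Anchor branches.** We have $Y(\alpha_{\ell,b}[m])=b$ for all $m\ge2$. Also, both projections of $\theta_b(v_i)$ equal $\pi_b(v_i)$. From the second bracket onward, each agent $i$ therefore uses the color $\pi_b(v_i)$, and the alarm is on. Missed strings have age at most $n+1$.

**Edge branches.** Both values of $Y$ are $0$ at every opening bracket, including the final one. At a closing bracket, the string is $s_\nu$ for some name $\nu$. By (2), condition (3) fails there only if $\nu$ is severed. The next event is an opening bracket. So every missed string of positive age is $s_\nu$ for a severed $\nu$. These strings form an $\mathsf X$-small set by (P1) and (P2).

There are finitely many branches, so the whole missed set is $\mathsf X$-small. ∎

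*Proof of Theorem 1, part 1.* Hardness follows from Lemma 1 and Theorem 2. For membership, first fix a uniform delay bound. The requirements then form a computable family of constraints, each involving finitely many values of the $S_i$. Since $\Delta$ is finite, compactness shows that the family is satisfiable exactly when all its finite subfamilies are. This is a $\Pi^0_1$ condition, and quantifying the bound gives $\Sigma^0_2$.

The problem $\mathrm{Diag}_{\mathsf N}$ asks for maps satisfying an arithmetical condition, so it is $\Sigma^1_1$. The problem $\mathrm{Diag}_{\mathsf E}$ asks for maps such that every infinite run satisfies an arithmetical condition, so it is $\Sigma^1_2$. ∎

**Remark 2 (XOR needs no unobservable cycles).** The formulation in [1] permits the loops labeled $\tau$. For two-agent XOR they can also be made observable. Let agent 1 observe $\tau$, and allow $\tau^*$ after each complete record of the identity branch. The absence of false alarms then forces $S_1((vw)^{(1)}\tau^k)=S_1((vw)^{(1)})$, so the necessity proof is unchanged. In the sufficiency proof, agent 1 ignores $\tau$. Each run now has at most two unobservable events.

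**Corollary 1.** *Let $F$ be a non-priority rule.*

1. *$\mathrm{Diag}_{\mathsf U}(F)$ is not Turing reducible to the finite-alphabet observation, control or prognosis problems of [1], with regular specifications.*
2. *No arithmetical condition characterizes $\mathrm{Diag}_{\mathsf N}(F)$, and no $\Pi^1_2$ condition characterizes $\mathrm{Diag}_{\mathsf E}(F)$.*
3. *Each of these last two problems has a positive instance with no hyperarithmetical solution, and in particular no computable one.*

*Proof.* Each problem of [1] listed in item 1 imposes a computable family of constraints, each involving finitely many local decisions. For prognosis, note that inevitability of a fault is decidable from the plant state and that a string has finitely many prefixes. These problems are therefore $\Pi^0_1$ by compactness, and no $\Sigma^0_2$-complete set is Turing reducible to a $\Pi^0_1$ set.

Item 2 follows from the strictness of the hierarchies.

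For item 3, being a solution is a $\Pi^1_1$ property. By a theorem of Kleene, $\Pi^1_1$ is closed under existential quantification over hyperarithmetical functions [16]. If such solutions always sufficed, a $\Sigma^1_1$-hard set would be $\Pi^1_1$, which is impossible. ∎

## VI. Decidability for Priority Rules

### A. Reduction to a Covering Problem

Let $F$ be a priority rule. Starting from $D_1=\Delta^n$, obtain $D_{k+1}$ from $D_k$ by removing a slice $x(i_k)=\delta_k$ on which $F$ has a constant value $b_k$. Stop when $D_{R+1}=\emptyset$.

Let $\lambda(s)$ be $1$ for faulty strings and $0$ for the others. For $A\subseteq\mathcal L(G)$, put $A_1=A$ and
$$A_{k+1}=\{s\in A_k:\ \exists s'\in A_k,\ P_{i_k}(s')=P_{i_k}(s),\ \lambda(s')\ne b_k\}.$$
This is a version of the ambiguity iteration of [5].

**Lemma 3.** *There are local maps with $S=\lambda$ on $A$ if and only if $A_{R+1}=\emptyset$.*

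*Proof.* Given such maps, we show by induction that the message tuple of each $s\in A_k$ lies in $D_k$. Suppose agent $i_k$ sent $\delta_k$ at some $s\in A_{k+1}$. It would do the same at the witness $s'$, giving $S(s')=b_k\ne\lambda(s')$. This proves the inductive step, and so $A_{R+1}=\emptyset$.

Conversely, on observing $u$, let agent $i$ send $\delta_k$ for the least $k$ with $i_k=i$ and $u\notin P_i(A_{k+1})$. If there is no such $k$, it sends a symbol from the $i$th factor of $D_R$.

Each $s\in A$ lies in $A_k\setminus A_{k+1}$ for some $k$. No agent selects an index below $k$, so the message tuple lies in $D_k$. Within $A_k$, membership in $A_{k+1}$ depends only on $P_{i_k}$, so agent $i_k$ sends $\delta_k$. Thus $S(s)=b_k$. Finally $\lambda(s)=b_k$, since otherwise $s$ would be its own witness. ∎

We use nondeterministic multitape automata whose transitions read at most one letter per tape. For $c\in\{0,1\}$, let $\mathcal W^c_1$ be $G$ with a fault flag, accepting the strings with $\lambda=c$.

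Let $\mathcal W^c_{k+1}$ run $\mathcal W^c_k$ and $\mathcal W^{1-b_k}_k$ on separate tapes. Transitions that read an event of $\Sigma_{o,i_k}$ on their respective first tapes are taken jointly, on the same event. All other transitions are taken alone. By induction, a string $s$ with $\lambda(s)=c$ lies in $A_k$ exactly when $\mathcal W^c_k$ accepts a tuple with first entry $s$ and all entries in $A$.

On each tape, the accepted entries are either all faulty or all non-faulty. Let $J^c$ be the set of faulty tapes of $\mathcal W^c_{R+1}$.

A set $B\subseteq\Sigma^*$ *covers* a pair $(\mathcal W,J)$ if every tuple accepted by $\mathcal W$ has an entry in $B$ on some tape of $J$. Apply Lemma 3 with $A=\mathcal L(G)\setminus B$. It shows that $\mathrm{Diag}_{\mathsf X}(F)$ is solvable exactly when both pairs $(\mathcal W^c_{R+1},J^c)$ have $\mathsf X$-small covers. For fixed $F$, these automata have polynomial size and a constant number of tapes.

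### B. Uniform and Nonuniform Delays

Let $(\mathcal W,J)$ be one of the two pairs, and let $\mathcal W$ have $M$ states. A state is *$j$-pumpable* if its fault flag for tape $j$ is set and it lies on a cycle that reads a letter on tape $j$.

**Lemma 4.** *If some accepting run visits a $j$-pumpable state for every $j\in J$, then there is no $\mathsf N$-small cover. Otherwise, the faulty strings of age less than $M$ form a cover.*

*Proof.* Take such a run and an $\mathsf N$-small set $B$. Choose one visit for each $j$, and insert cycles at these visits from left to right. When $j$ is treated, the onset on tape $j$ is already fixed. We can therefore make its age exceed the bound that $B$ has for this onset. Later insertions preserve the onset and do not decrease the age. The resulting tuple avoids $B$ on all tapes of $J$.

For the second claim, a run whose entry on tape $j$ has age at least $M$ repeats a state after the fault, with a letter of tape $j$ read in between. That state is $j$-pumpable. ∎

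The criterion is a reachability test in the product of $\mathcal W$ with the subsets of $J$. So $\mathrm{Diag}_{\mathsf U}(F)$ and $\mathrm{Diag}_{\mathsf N}(F)$ coincide and are decidable in polynomial time.

### C. Eventual Detection

Now let $\mathcal W$ be any multitape automaton. For a path $w$, write $w_j$ for the word it reads on tape $j$. Let $L_{q,j}$ be the set of proper prefixes of the words $c_j$, where $c$ ranges over the paths from state $q$ to itself.

Let $\mathcal W_{q,j}$ accept the tuples read along the paths $r$ from $q$ to a final state that satisfy $r_j\in L_{q,j}$. A product construction builds $\mathcal W_{q,j}$ in polynomial time.

**Lemma 5.** *Let $J\ne\emptyset$. Then $(\mathcal W,J)$ has a chain-free cover if and only if $(\mathcal W_{q,j},J\setminus\{j\})$ has one for every reachable state $q$ and every $j\in J$.*

*Proof.* ($\Rightarrow$) Let $B$ be a chain-free cover, and suppose $(\mathcal W_{q,j},J\setminus\{j\})$ has none. Take a path $w$ from the initial state to $q$. The set
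$$\{u: w_iu\in B\text{ for some }i\in J\setminus\{j\}\}$$
is chain-free, so it does not cover this pair. Hence some path $r$ from $q$ to a final state has $r_j\in L_{q,j}$ and $w_ir_i\notin B$ for all $i\in J\setminus\{j\}$. It follows that $w_jr_j\in B$.

Choose a path $c$ from $q$ to itself such that $r_j$ is a proper prefix of $c_j$, and repeat the argument with $wc$ in place of $w$. The next member of $B$ properly extends $w_jr_j$. Continuing gives an infinite chain, a contradiction.

($\Leftarrow$) Let $B'$ be the union of $\{\varepsilon\}$ and the finitely many given covers. It is chain-free. Call a factorization $wr$ of an accepting run *absorbing* if $r_j\in L_{q,j}$ for some $j\in J$, where $q$ is the last state of $w$.

For each accepting run, choose the absorbing factorization with the shortest $w$. Then $r_i\in B'$ for some $i\in J$. If there is no absorbing factorization, let $w$ be the whole run, let $r$ be empty, and choose any $i\in J$. In both cases, put $w_ir_i$ into $B$. The resulting set $B$ covers $(\mathcal W,J)$.

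Suppose $B$ has an infinite chain. We may assume that it consists of strings $w^m_ir^m_i$, for $m=1,2,\dots$, with a common $i$. Let $\beta_1\beta_2\cdots$ be its limit. If infinitely many of the $w^m_i$ had equal length, they would be equal, and the corresponding $r^m_i$ would form an infinite chain in $B'$. Hence $|w^m_i|\to\infty$.

By a diagonal argument, pass to a subsequence with the following property. For each $t\ge1$, all sufficiently late runs are in the same state $q_t$ just after reading their $t$th letter on tape $i$. Some state $q$ equals $q_t$ for infinitely many $t$. Let $t_0$ be one such index. For each later one, $\beta_{t_0+1}\cdots\beta_t$ is read on tape $i$ along a path from $q$ to itself. So every finite prefix of $\beta_{t_0+1}\beta_{t_0+2}\cdots$ lies in $L_{q,i}$.

For large $m$, split the $m$th run just after its $t_0$th letter on tape $i$. This factorization is absorbing, and its first part is shorter than $w^m$. This contradicts the choice of $w^m$. ∎

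When $J=\emptyset$, a cover exists exactly when the automaton accepts nothing. Lemma 5 thus gives a recursion of constant depth, with polynomially many automata of polynomial size at each stage. At the top level, a chain-free cover can be intersected with the faulty strings of $\mathcal L(G)$ to give an $\mathsf E$-small cover. Hence $\mathrm{Diag}_{\mathsf E}(F)$ is decidable in polynomial time, which completes the proof of Theorem 1. ∎

## VII. Conclusion

For each fixed fusion rule, decentralized diagnosis is either polynomial under all three delay requirements, or complete for $\Sigma^0_2$, $\Sigma^1_1$ and $\Sigma^1_2$, respectively. The matching upper bounds show that, for these three problems, the undecidability result of [1] cannot be raised further. The high degrees rely on diagnosers with unrestricted memory, since finite-state diagnosers can be enumerated and checked.

Two questions remain. The first is whether unobservable cycles can be avoided for every non-priority rule, as they can for XOR. The second is whether the same degrees arise when the finite alphabet and the fusion rule are chosen together with the diagnosers.
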